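\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\ESPREV}{\textsc{EspRev}}
\newcommand{\OPT}{\textsc{MyeRev}}
\newcommand{\esp}{\textsc{ESP}}
\newcommand{\spm}{\textsc{SPM}}

\begin{document}
\title{The Exact Gap between Second Price Auctions with Eager Personalized Reserves and the Optimal Auction for I.I.D.\ Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the optimal revenue (\OPT) is a seller sure to keep if she sells one item to i.i.d.\ buyers by a second price auction with the best eager personalized reserves (\esp)? For distributions that need not be regular, the answer was known to lie between $0.745$, a guarantee inherited from posted prices, and $0.778$, an upper bound of \citet{MS19}. We close this gap. The worst-case fraction, over all numbers of i.i.d.\ buyers and all distributions with finite positive optimal revenue, equals the threshold $\gamma^*$ of an explicit one-dimensional recursion, and
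\[
0.768\le\gamma^*<0.7687 .
\]
In particular, for i.i.d.\ buyers \esp\ has a strictly better approximation factor than sequential posted pricing.
\end{abstract}

\section{Introduction}
A second price auction with eager personalized reserves (\esp) gives each buyer a reserve price and discards the buyers who bid below their reserves. The highest survivor wins, and pays the larger of his reserve and the next surviving bid. For i.i.d.\ regular values this format contains the optimal auction of \citet{M81}. Without regularity the optimal auction pools intervals of values, which \esp\ cannot do, and some revenue may be lost. The following was known about the fraction of the optimal revenue \OPT\ that \esp\ retains when one item is sold.
\begin{itemize}
\item An \esp\ earns at least as much as the sequential posted price mechanism (\spm) with the same prices \citep{CHMS10}. For i.i.d.\ buyers, the tight factor of \spm\ is the Hill--Kertz constant $0.7454\ldots$ \citep{HK82,K86,CFHOV17,CFPV19}, so \esp\ guarantees at least this much.
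\item For independent non-identical buyers, \citet{BGPPS21} analyzed \esp\ directly and obtained $0.662$. This has been overtaken by order selection prophet inequalities, which give guarantees for \spm\ and have now reached the Hill--Kertz constant (\citealp{PT26}; see also arXiv:2612.23684 and arXiv:2612.26700). No argument that passes through \spm\ can go further.
\item In the work closest to ours, \citet{MS19} gave i.i.d.\ instances with two positive values on which \esp\ earns less than $0.778\cdot\OPT$. They asked whether the remaining gap can be narrowed, and whether \esp\ can be separated from \spm.
\end{itemize}

\paragraph{Our result.} We determine the approximation factor of \esp\ for i.i.d.\ buyers. Like the Hill--Kertz constant, it is defined through a recursion. Given $\gamma\in(0,1)$, write
\[
a=1-\gamma,\qquad \sigma(q)=a+\gamma e^{-q}.
\]
A \emph{grid} is a finite sequence $0=q_0<q_1<\dots<q_K$. On a grid, start from $S_0=1$ and $z_0=a$, and set
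\begin{equation}\label{eq:rec}
S_{k+1}=S_k\exp\Big(-\frac{z_k(q_{k+1}-q_k)+\sigma(q_k)-\sigma(q_{k+1})}{S_k}\Big),\qquad
z_{k+1}=\frac{\sigma(q_{k+1})-S_{k+1}}{q_{k+1}} .
\end{equation}
Call $\gamma$ \emph{safe} if all the $z_k$ are nonnegative on every grid, and let $\gamma^*$ be the supremum of the safe numbers. Theorem~\ref{thm:main} shows that the infimum of $\ESPREV/\OPT$ over i.i.d.\ instances with $0<\OPT<\infty$ is exactly $\gamma^*$, and that $0.768\le\gamma^*<0.7687$. Here \ESPREV\ is the supremum of the expected revenue of \esp\ over deterministic reserves. The guarantee holds for every number of buyers.

\paragraph{Corollary.} Since $0.768/0.7455>1.03$, there are i.i.d.\ instances on which \esp\ earns over $3\%$ more than every \spm. This answers the second question of \citeauthor{MS19}. Our upper bound also applies to the larger class of independent non-identical buyers. Our lower bound is proved only for i.i.d.\ buyers, and whether it extends to that class remains open.

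\paragraph{Where the recursion comes from.} Think of the grid as the endpoints of the ironed intervals in a large market. At each endpoint, the seller wants the payment to reach the corresponding price with at least a prescribed probability, proportional to $\gamma$. She meets these requirements from the top price downwards, each time assigning that price as a reserve to as few buyers as she can. Then $S_k$ is the probability that no survivor reaches the $k$-th price, and $z_k<0$ signals a requirement that cannot be met. Section~\ref{sec:upper} turns any such failure into a hard distribution. Section~\ref{sec:lower} shows that a failure with finitely many buyers implies a failure of~\eqref{eq:rec}. Section~\ref{sec:value} locates the threshold.

We borrow three ideas. The very rare, very high value in our hard instances is from \citet{MS19}. Random buyer-specific thresholds in quantile space were used by \citet{CFHOV17}. Comparing two mechanisms one price level at a time is the approach of \citet{BGPPS21}, among others.

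\section{Revenue formulas}
There are $n\ge2$ buyers with nonnegative values $X_1,\dots,X_n$ drawn i.i.d.\ from $\cD$. The \emph{rank} of a price $x$ is $q(x)=n\Pr[X_1\ge x]$. Let $G(q)=(1-q/n)^n$. A \emph{ladder} is a list of prices $v_1>\dots>v_K>0$ whose ranks satisfy $0<q_1<\dots<q_K$. For a ladder, put $q_0=0$, $v_{K+1}=0$, and
\[
u_k=v_k-v_{k+1},\qquad
e_k=\frac{G(q_k)-G(q_{k+1})}{q_{k+1}-q_k}\ \ (k<K),\qquad e_K=0,\qquad
T_k=1-G(q_k)-q_ke_k .
\]

\begin{lemma}\label{lem:ladder}
If $0<\OPT<\infty$, then \OPT\ is the supremum over all ladders of $\sum_{k=1}^K u_kT_k$.
\end{lemma}
\begin{proof}
Let $\bar R$ be the least nonnegative, nondecreasing, concave function on $[0,n]$ with $\bar R(q(x))\ge xq(x)$ for all $x>0$. In terms of revenue curves, the theorem of \citet{M81} states that
\[
\OPT=\int_0^n\bar R(q)\,G''(q)\,dq .
\]
Given a ladder, let $R$ interpolate $(0,0)$ and the points $(q_k,q_kv_k)$ linearly, and stay constant after $q_K$. Integrating by parts, and using $T_0=0$ and $T_k-T_{k-1}=q_k(e_{k-1}-e_k)$, we get
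\[
\int_0^nR\,G''=\sum_{k=1}^Kq_kv_k(e_{k-1}-e_k)=\sum_{k=1}^Ku_kT_k .
\]
Since $R\le\bar R$, this is at most \OPT. Conversely, if $\bar R$ is defined from finitely many prices only, and is not zero, then it is the function $R$ of the ladder formed by its vertices. As the finite set grows to all positive rationals, these functions increase to $\bar R$ on $(0,n]$. Monotone convergence finishes the proof.
\end{proof}

The payment $P$ in an \esp\ is the larger of the second highest surviving bid and the highest reserve of a survivor, with missing terms read as $0$. Indeed, a losing survivor's reserve is at most his bid. In particular, adding a survivor never lowers $P$. So we may allow the reserve $\infty$ without changing \ESPREV. By averaging, we may also allow independent random reserves $r_1,\dots,r_n$.

For $x>0$, we have $P<x$ in exactly two cases: no survivor has value at least $x$, or exactly one does and his reserve is below $x$. Hence
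\begin{equation}\label{eq:tail}
\Pr[P<x]=\prod_i s_i+\frac{q(x)}{n}\sum_i\Pr[r_i<x]\prod_{l\ne i}s_l,
\qquad\text{where } s_i=\Pr[X_i<\max(x,r_i)] .
\end{equation}

Finally, we record some algebra. Let
\[
\psi(t)=e^{-t}-1+t,\qquad d(x,y)=x\ln(x/y)-x+y=x\,\psi(\ln(x/y))\ge0 .
\]
As $\psi(t)/t^2=\int_0^1(1-r)e^{-rt}\,dr$ is decreasing,
\begin{equation}\label{eq:psi}
\psi(\theta t)\ge\theta^2\psi(t)\qquad(t\ge0,\ 0\le\theta\le1).
\end{equation}
For any function $f$, if $S=f(q)-zq$ and $S'=f(q')-z'q'$, then
\begin{equation}\label{eq:id}
z(q'-q)+f(q)-f(q')=(z-z')q'+S-S' .
\end{equation}
Taking $f=\sigma$, we see that the recursion~\eqref{eq:rec} satisfies
\begin{equation}\label{eq:loss}
(z_k-z_{k+1})\,q_{k+1}=d(S_k,S_{k+1}).
\end{equation}

\section{Upper bound on ESP approximation factor}\label{sec:upper}
Every grid on which the recursion fails yields a hard instance.

\begin{example}\label{eg:hard}
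Suppose that $\gamma$ is not safe. Choose a grid with $z_0,\dots,z_{K-1}\ge0$ and $z_K<0$, so that $S_K>\sigma(q_K)$. For $0\le k<K$ let $\Delta_k=q_{k+1}-q_k$ and $t_k=\ln(S_k/S_{k+1})>0$. Starting from $c_0=1/q_1$, define positive numbers by
\[
u_k=\frac{c_{k-1}e^{t_{k-1}}}{1+q_k(1+t_k)/\Delta_k},\quad c_k=\frac{u_kq_k}{\Delta_k}\qquad(1\le k<K),\qquad\qquad u_K=c_{K-1}e^{t_{K-1}},
\]
and let $v_k=u_k+\dots+u_K$. None of these depends on $n$. For large $n$, take $n$ i.i.d.\ buyers with
\[
X_i=\begin{cases}
n,&\text{w.p. }1/n^2,\\
v_1,&\text{w.p. }q_1/n-1/n^2,\\
v_k,&\text{w.p. }(q_k-q_{k-1})/n\quad(2\le k\le K),\\
0,&\text{otherwise.}
\end{cases}
\]
\end{example}

For $K=1$ this is a distribution of the form used by \citet{MS19}. We compare both revenues with the function
\[
W(x_1,\dots,x_K)=1+\sum_{k=1}^Ku_k(1-x_k)-\sum_{k=0}^{K-1}c_k\,x_k\ln\frac{x_k}{x_{k+1}},\qquad x_0=1,
\]
on $(0,\infty)^K$. Let $W^*=W(S_1,\dots,S_K)$.

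\begin{lemma}\label{lem:mye}
In Example~\ref{eg:hard}, $\liminf_{n\to\infty}\gamma\cdot\OPT>W^*$.
\end{lemma}
\begin{proof}
Let $\delta_k=(\sigma(q_k)-\sigma(q_{k+1}))/\Delta_k$ for $k<K$, and $\delta_K=0$. Apply Lemma~\ref{lem:ladder} to the ladder $n>v_1>\dots>v_K$, whose ranks are $1/n,q_1,\dots,q_K$. The term of the price $n$ tends to $1-(1-e^{-q_1})/q_1$, and $\gamma$ times this is $1-z_0-\delta_0$. Passing to the limit in the other terms as well,
\[
\liminf_{n\to\infty}\gamma\cdot\OPT\ge1-(z_0+\delta_0)+\sum_{k=1}^Ku_k\big(1-\sigma(q_k)-q_k\delta_k\big).
\]
By~\eqref{eq:rec}, $z_k+\delta_k=S_kt_k/\Delta_k$ for $k<K$. Thus $z_0+\delta_0=c_0S_0t_0$, and for $1\le k<K$,
\[
u_k\big(\sigma(q_k)+q_k\delta_k\big)=u_kS_k+u_kq_k(z_k+\delta_k)=u_kS_k+c_kS_kt_k .
\]
The lower bound therefore equals $W^*+u_K(S_K-\sigma(q_K))$, which exceeds $W^*$.
\end{proof}

\begin{lemma}\label{lem:esp}
In Example~\ref{eg:hard}, $\limsup_{n\to\infty}\ESPREV\le W^*$.
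\end{lemma}
\begin{proof}
Lowering a reserve above $n$ to $n$ can only add a survivor. Raising any other reserve to the nearest positive support point removes only survivors of value $0$. So we may assume that all reserves lie in $\{n,v_1,\dots,v_K\}$. For $0\le k<K$, let $b_k$ be the fraction of buyers with reserve at most $v_{k+1}$. Let $b_K=0$ and $x_k=\exp(-\sum_{j<k}b_j\Delta_j)$.

Apply~\eqref{eq:tail} at the price $v_k$. There $1-s_i=\min(q_k,q(r_i))/n=O(1/n)$, and these numbers sum to $\sum_{j<k}b_j\Delta_j+O(1/n)$. Consequently, uniformly over the reserves,
\[
\Pr[P\ge v_k]=1-x_k-q_kb_kx_k+O(1/n).
\]
The payment is $n$ only if a buyer with reserve $n$ has value $n$, or two buyers have value $n$. So $n\Pr[P=n]\le1-b_0+O(1/n)$. Since $b_k=\ln(x_k/x_{k+1})/\Delta_k$ for $k<K$,
\[
\mathbb E[P]\le1-b_0+\sum_{k=1}^Ku_k(1-x_k-q_kb_kx_k)+O(1/n)=W(x_1,\dots,x_K)+O(1/n).
\]
The function $x\ln(x/y)$ is jointly convex, so $W$ is concave. Its $k$-th partial derivative at $(S_1,\dots,S_K)$ is $-u_k-c_k(1+t_k)+c_{k-1}e^{t_{k-1}}$ for $k<K$, and $-u_K+c_{K-1}e^{t_{K-1}}$ for $k=K$. These vanish by the choice of the $u_k$. Hence $W\le W^*$ everywhere.
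\end{proof}

\section{Lower bound on ESP approximation factor}\label{sec:lower}
Fix $\gamma\le0.78$, a number of buyers $n\ge2$, a distribution and a ladder. We look for independent random reserves in $\{\infty,v_1,\dots,v_K\}$ such that
\begin{equation}\label{eq:goal}
\Pr[P\ge v_k]\ge\gamma T_k\qquad(1\le k\le K).
\end{equation}
Such reserves are specified by the numbers $\pi_{i,k}=\Pr[r_i\le v_{k+1}]$, subject only to $1\ge\pi_{i,0}\ge\dots\ge\pi_{i,K}=0$. Let $s_i(q)$ be the continuous function with $s_i(0)=1$ and slope $-\pi_{i,k}/n$ on $[q_k,q_{k+1}]$. Then $s_i(q_k)=\Pr[X_i<\max(v_k,r_i)]$ for $k\ge1$. With $\sigma_n=a+\gamma G$, define
\[
A_k=\prod_is_i(q_k),\qquad
\lambda_k=\frac1n\sum_i\pi_{i,k}\prod_{l\ne i}s_l(q_k),\qquad
w_0=a,\qquad w_k=\frac{\sigma_n(q_k)-A_k}{q_k}\quad(k\ge1).
\]
By~\eqref{eq:tail}, $\Pr[P<v_k]=A_k+q_k\lambda_k$. Also $1-\gamma T_k=\sigma_n(q_k)+\gamma q_ke_k$. So the $k$-th inequality of~\eqref{eq:goal} is equivalent to
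\begin{equation}\label{eq:slope}
\lambda_k\le w_k+\gamma e_k .
\end{equation}
Note that $A_k$ and $w_k$ depend only on the $\pi_{i,j}$ with $j<k$.

\paragraph{The reserves.} We choose $\pi_{\cdot,k}$ in stages $k=0,\dots,K-1$. If $w_k<0$, the construction stops. Otherwise, begin with $\pi_{\cdot,k}=\pi_{\cdot,k-1}$, or with all ones if $k=0$. If~\eqref{eq:slope} is violated, lower $\pi_{n,k}$ continuously to zero, then $\pi_{n-1,k}$, and so on, halting as soon as~\eqref{eq:slope} holds with equality. This moment arrives because $\lambda_k$ moves continuously to $0$. If all stages are completed and $w_K\ge0$, then $\pi_{\cdot,K}=0$ satisfies~\eqref{eq:slope} for $k=K$, and we have~\eqref{eq:goal}.

Call a stage \emph{tight} if it ends with equality in~\eqref{eq:slope}. A stage that is not tight leaves $\pi$ unchanged. Stage $0$ is tight, since it begins with $\lambda_0=1\ge a+\gamma e_0$. Each vector $\pi_{\cdot,k}$ consists of some ones, then at most one fractional entry, then zeros. This last property gives an analogue of~\eqref{eq:loss} for every $n$.

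\begin{lemma}\label{lem:step}
Suppose that stages $0,\dots,k'-1$ have been completed, that $k$ is the last tight one among them, and that $A_{k'}>a$. Then for every $x>0$ with $e^{-x}\ge G(q_{k'})$,
\[
(w_k-w_{k'})\,x\le d(A_k,A_{k'}).
\]
\end{lemma}
\begin{proof}
Each $s_i$ is affine on $[q_k,q_{k'}]$. With $y_i=1-s_i(q_{k'})/s_i(q_k)$, this gives
\[
A_{k'}=A_k\prod_i(1-y_i),\qquad \lambda_k(q_{k'}-q_k)=A_k\sum_iy_i .
\]
Stage $k$ is tight and $\sigma_n$ is convex, so
\[
\lambda_k(q_{k'}-q_k)\ge w_k(q_{k'}-q_k)+\sigma_n(q_k)-\sigma_n(q_{k'}).
\]
By~\eqref{eq:id} with $f=\sigma_n$, it follows that
\begin{equation}\label{eq:E}
(w_k-w_{k'})\,q_{k'}\le E:=A_k\sum_iy_i-A_k+A_{k'} .
\end{equation}
Let $m$ be the number of ones in $\pi_{\cdot,k}$. At most $m+1$ of the $y_i$ are nonzero. If $m=0$, then $E=0$ and the lemma follows. So let $m\ge1$, and put $t=\ln(A_k/A_{k'})$. The AM--GM inequality gives $\sum_iy_i\le(m+1)(1-e^{-t/(m+1)})$. Together with~\eqref{eq:psi}, this yields
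\begin{equation}\label{eq:gain}
E\le A_k\Big(\psi(t)-(m+1)\,\psi\Big(\frac t{m+1}\Big)\Big)\le\frac m{m+1}\,d(A_k,A_{k'}).
\end{equation}

It remains to show that $x\le(1+1/m)q_{k'}$. For $i\le m$ we have $\pi_{i,j}=1$ for all $j<k'$, so $s_i(q_{k'})=1-q_{k'}/n$. Hence
\[
(1-q_{k'}/n)^m\ge A_{k'}>a\ge0.22>e^{-1.55},
\]
and $\ell=-\ln(1-q_{k'}/n)$ is less than $1.55/m$. The function $\phi(y)=y/(1-e^{-y})$ is increasing and convex, with $\phi(0)=1$ and $\phi(1.55)<2$. The assumption on $x$ says that $x\le n\ell$. Therefore
\[
\frac{x}{q_{k'}}\le\phi(\ell)\le\phi\Big(\frac{1.55}m\Big)\le1+\frac{\phi(1.55)-1}{m}\le1+\frac1m .
\]
Combining this with~\eqref{eq:E} and~\eqref{eq:gain} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\gamma\le0.78$ is safe, then $\ESPREV\ge\gamma\cdot\OPT$ on every i.i.d.\ instance with $0<\OPT<\infty$.
\end{lemma}
\begin{proof}
For one buyer $\ESPREV=\OPT$, so let $n\ge2$. If~\eqref{eq:goal} holds, then $\mathbb E[P]\ge\sum_ku_k\Pr[P\ge v_k]\ge\gamma\sum_ku_kT_k$. By Lemma~\ref{lem:ladder}, it is therefore enough to show, for every ladder, that the construction never produces a negative $w_k$.

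Suppose that $k^*\le K$ is the first index with $w_{k^*}<0$. We build a grid on which~\eqref{eq:rec} fails. Let $0=k_0<\dots<k_{J-1}$ be the tight stages before $k^*$. Let $k_J=k^*$ and $B_j=A_{k_j}$. A tight stage has $\lambda_k\ge\gamma e_k>0$, so
\[
1=B_0>B_1>\dots>B_J>\sigma_n(q_{k^*})\ge a .
\]
Put $\zeta_j=\min(w_{k_0},\dots,w_{k_j})$ for $j<J$, and $\zeta_J=0$. Then $a=\zeta_0\ge\dots\ge\zeta_J=0$. Let $x_j\ge0$ be the unique solution of
\[
\sigma(x_j)-\zeta_jx_j=B_j .
\]
It exists because the left side, as a function of $x_j$, decreases strictly from $1$ to a limit that is at most $a$. Since $\sigma(x_{j-1})-\zeta_jx_{j-1}\ge B_{j-1}>B_j$, we have $0=x_0<x_1<\dots<x_J$. We claim that
\begin{equation}\label{eq:sub}
(\zeta_{j-1}-\zeta_j)\,x_j\le d(B_{j-1},B_j)\qquad(1\le j\le J),
\end{equation}
with strict inequality for $j=J$. There are three cases.
\begin{itemize}
\item If $j<J$ and $\zeta_j=\zeta_{j-1}$, the left side is zero.
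\item Let $j<J$ and $\zeta_j=w_{k_j}$, and write $q=q_{k_j}$. If $e^{-x_j}<G(q)$, then $x_j>q$ because $G(q)\le e^{-q}$. This would give $\sigma(x_j)-\zeta_jx_j<\sigma_n(q)-\zeta_jq=B_j$, which is false. So Lemma~\ref{lem:step} applies with $x=x_j$, and~\eqref{eq:sub} follows from $\zeta_{j-1}-\zeta_j\le w_{k_{j-1}}-w_{k_j}$.
\item If $j=J$, then $\sigma(x_J)=B_J>\sigma_n(q_{k^*})$, so Lemma~\ref{lem:step} applies with $x=x_J$. The strict inequality follows from $\zeta_{J-1}-\zeta_J<w_{k_{J-1}}-w_{k_J}$.
\end{itemize}

By~\eqref{eq:id}, inequality~\eqref{eq:sub} can be rewritten as
\[
B_j\le B_{j-1}\exp\Big(-\frac{\zeta_{j-1}(x_j-x_{j-1})+\sigma(x_{j-1})-\sigma(x_j)}{B_{j-1}}\Big),
\]
again strictly for $j=J$. The right side is one step of~\eqref{eq:rec} on the grid $(x_j)$, started from $B_{j-1}$. For $j=1$ it is $S_1$. For $j\ge2$ the step is the map
\[
S\mapsto S\exp\Big(\frac{x_j}{x_{j-1}}-1-\frac CS\Big),\qquad C=\frac{x_j}{x_{j-1}}\,\sigma(x_{j-1})-\sigma(x_j)>0,
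\]
which is increasing on $S>0$. By induction, the recursion on this grid has $S_j\ge B_j$ for all $j$, and $S_J>B_J=\sigma(x_J)$. So $z_J<0$, although $\gamma$ is safe. This is a contradiction.
\end{proof}

\section{Value of ESP approximation factor}\label{sec:value}
One grid is enough to show that a number is not safe.

\begin{lemma}\label{lem:unsafe}
No $\gamma\in[0.778,1)$ is safe, and $0.7687$ is not safe.
\end{lemma}
\begin{proof}
On the grid $(0,1.89)$ with $\gamma=0.778$, we get $S_1>0.33957>0.33954>\sigma(q_1)$. The quantity $S_1=\exp(-q_1+\gamma\psi(q_1))$ increases with $\gamma$, while $\sigma(q_1)$ decreases. This proves the first statement. For $\gamma=0.7687$, the grid $(0,1.35,3.6,6.1)$ gives the following values, rounded to seven decimals.
\[
\begin{array}{c|ccc}
k&1&2&3\\\hline
\sigma(q_k)&0.4305780&0.2523037&0.2330241\\
\ln(S_{k-1}/S_k)&0.8816770&0.4968938&0.0775324\\
S_k&0.4140879&0.2519384&0.2331430
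\end{array}
\]
Thus $S_3>\sigma(q_3)$, that is, $z_3<0$.
\end{proof}

Safety is a statement about all grids. We prove it by giving a curve in the $(S,z)$ plane below which the recursion cannot go. Convexity reduces the verification to finitely many numerical inequalities.

\begin{lemma}\label{lem:safe}
The number $\gamma=0.768$ is safe.
\end{lemma}
\begin{proof}
Here $a=0.232$. Take the exact numbers $p_j,Z_j,Q_j$ from Table~\ref{tab:cert}, and define
\begin{align*}
F_j&=\max_{l>j}\big\{Z_l+d(p_j,p_l)/Q_l\big\},\\
g_j&=\sigma(Q_j)-Z_jQ_j-p_j,\\
h_j&=\gamma e^{-Q_{j-1}}\,\psi(Q_j-Q_{j-1})+(Z_{j-1}-Z_j)(Q_j-Q_{j-1}).
\end{align*}
Evaluating these expressions gives the remaining columns of the table. They show that all $g_j\ge0$, and that
\begin{equation}\label{eq:cert}
F_j\le Z_j\quad(0\le j\le11),\qquad\qquad\sqrt{g_{j-1}}+\sqrt{g_j}\ge\sqrt{h_j}\quad(1\le j\le12).
\end{equation}

\begin{table}[ht]
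\centering
\begin{tabular}{r|lll|lc|ll}
$j$&$p_j$&$Z_j$&$Q_j$&$F_j\le$&maximizing $l$&$\sqrt{g_j}\ge$&$\sqrt{h_j}\le$\\\hline
0&1&0.232&0&0.231995&6&0&--\\
1&0.9&0.1755&0.095&0.175436&8&0.1171&0.0935\\
2&0.75&0.1047&0.297&0.104695&8&0.1468&0.1663\\
3&0.58&0.047&0.675&0.046939&9&0.1063&0.2407\\
4&0.49&0.0254&0.985&0.025360&10&0.0614&0.1540\\
5&0.44&0.0162&1.21&0.016189&11&0.0375&0.0939\\
6&0.41&0.01185&1.37&0.011841&11&0.0303&0.0590\\
7&0.38&0.0081&1.553&0.008094&11&0.0440&0.0614\\
8&0.33&0.0038&1.94&0.003731&12&0.0706&0.1114\\
9&0.29&0.0014&2.46&0.001370&12&0.0645&0.1179\\
10&0.265&0.00046&3.06&0.000458&12&0.0400&0.1017\\
11&0.25&0.00014&3.66&0.000139&12&0.0353&0.0746\\
12&0.232&0&4.9&--&--&0.0756&0.1032
\end{tabular}
\caption{A certificate that $0.768$ is safe.}\label{tab:cert}
\end{table}

Let $Z$ and $Q$ be the piecewise linear functions on $[a,1]$ with $Z(p_j)=Z_j$ and $Q(p_j)=Q_j$. We deduce from~\eqref{eq:cert} that
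\begin{align}
d(x,y)&\le Q(y)\big(Z(x)-Z(y)\big)&&(a\le y\le x\le1),\label{eq:A}\\
y&\le\sigma(Q(y))-Z(y)Q(y)&&(a\le y\le1).\label{eq:B}
\end{align}

For~\eqref{eq:A}, first let $x=p_j$. The inequality holds at $y=p_l$ for all $l\ge j$, because $F_j\le Z_j$. The function $y\mapsto\sqrt{d(x,y)}$ is convex on $(0,x]$. Indeed, with $r=y/x$, the condition $2d\,d_{yy}\ge d_y^2$ reads $-\ln r-1+r\ge(1-r)^2/2$, which is true for $r\le1$. Between consecutive nodes below $x$, the square root of the right side of~\eqref{eq:A} is concave in $y$, being the geometric mean of two nonnegative affine functions. So~\eqref{eq:A} holds whenever $x$ is a node. Now fix $y$. The inequality holds at $x=y$ and at every node above $y$. Between consecutive such points its left side is convex in $x$ and its right side is affine. This proves~\eqref{eq:A}.

For~\eqref{eq:B}, the case of a node is $g_j\ge0$. Otherwise write $y=(1-\theta)p_{j-1}+\theta p_j$ with $0<\theta<1$, and let $\Delta=Q_j-Q_{j-1}$. The right side of~\eqref{eq:B} minus the left side equals
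\[
(1-\theta)g_{j-1}+\theta g_j-\gamma e^{-Q_{j-1}}\big(\theta\psi(\Delta)-\psi(\theta\Delta)\big)-\theta(1-\theta)(Z_{j-1}-Z_j)\Delta .
\]
By~\eqref{eq:psi}, this is at least $(1-\theta)g_{j-1}+\theta g_j-\theta(1-\theta)h_j$. The latter is nonnegative, since Cauchy--Schwarz and~\eqref{eq:cert} give
\[
\frac{g_{j-1}}\theta+\frac{g_j}{1-\theta}\ge\big(\sqrt{g_{j-1}}+\sqrt{g_j}\big)^2\ge h_j .
\]

Now run~\eqref{eq:rec} on any grid. Whenever $z_k\ge0$, we have $S_{k+1}<S_k$. Also $S_k\le a$ implies $z_k>0$. So once $S_k\le a$, no negative $z$ can occur. We show by induction that $z_k\ge Z(S_k)\ge0$ as long as $S_k>a$. This holds for $k=0$. Suppose that it holds for $k-1$, and that $y=S_k>a$ but $z_k<Z(y)$. By~\eqref{eq:B},
\[
\sigma(q_k)-Z(y)q_k<\sigma(q_k)-z_kq_k=y\le\sigma(Q(y))-Z(y)Q(y).
\]
Hence $q_k>Q(y)$, and $Q(y)>0$ because $y<1$. Then~\eqref{eq:loss} and~\eqref{eq:A} give
\[
z_k=z_{k-1}-\frac{d(S_{k-1},y)}{q_k}\ge Z(S_{k-1})-\frac{d(S_{k-1},y)}{Q(y)}\ge Z(y),
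\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that one item is sold to $n$ buyers with nonnegative values drawn i.i.d.\ from $\cD$, and let $\gamma^*$ be the supremum of the safe numbers for the recursion~\eqref{eq:rec}. Over all $n\ge1$ and all $\cD$ with $0<\OPT(n,\cD)<\infty$,
\[
\inf_{n,\cD}\frac{\ESPREV(n,\cD)}{\OPT(n,\cD)}=\gamma^*,\qquad\text{and}\qquad0.768\le\gamma^*<0.7687 .
\]
\end{theorem}
\begin{proof}
Denote the infimum by $\rho$. Lemma~\ref{lem:safe} gives $\gamma^*\ge0.768$. By Lemma~\ref{lem:unsafe}, every safe number is below $0.778$, so Lemma~\ref{lem:lower} applies to all of them and gives $\rho\ge\gamma^*$.

If $\gamma$ is not safe, Lemmas~\ref{lem:mye} and~\ref{lem:esp} show that Example~\ref{eg:hard} has $\ESPREV<\gamma\cdot\OPT$ for large $n$, so $\rho<\gamma$. Applying this to every $\gamma\in(\gamma^*,1)$ gives $\rho\le\gamma^*$. Applying it to $\gamma=0.7687$ gives $\gamma^*=\rho<0.7687$.
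\end{proof}

\end{document}
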